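# Random sampling: the Billiard Walk can freeze for $n^{c\sqrt n}$ steps after a cold start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B\subset\mathbb R^n$ be the unit ball and let $Q$ be convex with $B\subset Q\subset n^{64}B$. Hit-and-Run, started uniformly in $B$, mixes in polynomial time. We show that the Billiard Walk of Gryazina and Polyak need not. For all large $n$ we construct such a set in which the walk, with mean trajectory length $\operatorname{diam}Q$ and at most $10n$ reflections, makes one move and then stands still for $n^{\sqrt n/40}$ steps, with probability at least $3/5$. If the limit on reflections is raised or removed, the same bound holds for the number of oracle calls. The exponent is sharp up to a constant: for these parameters, if a rejected trajectory leaves the point in place, $n^{O(\sqrt n)}$ steps suffice in every such set with piecewise smooth boundary.

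## 1. Introduction

A random walk that samples a convex set $Q\subset\mathbb R^n$ needs a starting point. Usually one knows two balls with $B\subset Q\subset DB$, and the simplest choice is a random point of the inner one. This is a *cold* start: the ratio $M$ of its density to the uniform density on $Q$ can be as large as $D^n$.

For Hit-and-Run (HR) [2] this does little harm. Lovász and Vempala [3] proved that $O(n^2D^2\log(M/\varepsilon))$ steps give total variation error $\varepsilon$. Their bound was recently refined in [4]. Coordinate Hit-and-Run also mixes in polynomial time from a cold start [5].

Gryazina and Polyak [1] introduced the Billiard Walk (BW), which follows a billiard trajectory of random length. They discussed its convergence to the uniform distribution without giving a rate. On several test sets they found it much faster than HR, particularly near corners. The method is used in practice, and the software paper [6] lists its mixing time as unknown. For related dynamics in continuous time, Eberle and Lörler [7] proved a square-root acceleration over diffusion. Liu, Peng, Stepin and Tang [8] turned this into a sampler from a warm start. Their bound on the expected number of reflections is linear in $M$.

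The negative examples that we know concern special rays or inexact reflections. In the truncated ellipses of [1], many rays from one focus run into a corner at the other focus; a random starting point removes this effect. Burago and Ivanov [9] found a nearly orthogonal cone in which one chosen trajectory has $2^n-1$ reflections. O'Malley [10] traps a family of rays of codimension one. Slow mixing caused by inexact reflections is studied in [11].

In this paper we construct a convex set that captures BW from almost every point of $B$, with $D$ polynomial in $n$. The walk is then held for $\exp(c\sqrt n\log n)$ oracle calls. We also prove an upper bound that is subpolynomial in $M$. For the parameters recommended in [1], the two bounds match up to a constant in the exponent.

Section 2 recalls the algorithm, states both theorems and proves the upper bound. Section 3 discusses the assumptions. Section 4 constructs the test set and proves the lower bound. Section 5 notes another use of the upper bound.

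## 2. Algorithm

Let $Q\subset\mathbb R^n$, $n\ge2$, be open, bounded and convex, with piecewise smooth boundary. We write $\pi$ for the uniform distribution on $Q$, $B$ for the open unit ball, and $(x,y)$ for the scalar product. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

**One step of BW with parameters $\tau$ and $R$.**

1. Draw an exponential length $\ell$ with mean $\tau$ and an independent uniform unit vector $d$.
2. Follow the billiard trajectory from $x^i$ in direction $d$.
3. If it meets a nonsmooth boundary point or exceeds $R$ reflections before reaching length $\ell$, reject it and put $x^{i+1}=x^i$. Otherwise $x^{i+1}$ is its point at length $\ell$.

Every straight segment costs one call to the boundary oracle (BO). The values recommended in [1] are $\tau\approx\operatorname{diam}Q$ and $R=10n$.

**Theorem 1.** *For every sufficiently large $n$ there is an open convex set $Q$ with piecewise smooth boundary, $B\subset Q\subset n^{64}B$, with the following property. Put $N=n^{\sqrt n/40}$, and let*
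$$n^{-1/4}\operatorname{diam}Q\le\tau\le\operatorname{diam}Q,\qquad n\le R\le\infty .$$
*For almost every $x^0\in B$, with probability at least $3/5$, the point $x^1$ lies within $1/N$ of $\partial Q$, and the first $N$ BO calls produce no sample other than $x^1$.*

*If also $R\le N$, then with probability at least $3/5$ we have $x^i=x^1$ for all $1\le i\le N$. For these $i$, the law of $x^i$ is at total variation distance at least $1/2$ from $\pi$. These conclusions also hold when $x^0$ is drawn from any density on $B$.*

The proof is given in Section 4.

**Theorem 2.** *Let $Q$ be open and convex with piecewise smooth boundary, $B\subset Q\subset DB$. Let $\tau\ge1$ and $0\le R<\infty$. Suppose that the law of $x^0$ is at most $M\pi$. For $0<\varepsilon<1$ put $m=\log(4eM/\varepsilon^2)$. Then the law of $x^i$ is within $\varepsilon$ of $\pi$ in total variation whenever*
$$i\ \ge\ C\,n^{9/2}D^2\tau\,m\,\exp\!\Big(4\sqrt{m\log(4nD)}\Big).$$

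The uniform start on $B$ has $M\le D^n$, so the two theorems give the following.

**Corollary.** *Fix $a\ge64$. Run BW with $\tau=\operatorname{diam}Q$ and $R=10n$ from the uniform distribution on $B$. Over convex sets with piecewise smooth boundary and $B\subset Q\subset n^aB$, the worst-case number of steps needed to reach total variation distance $1/4$ is $\exp(\Theta(\sqrt n\log n))$. The constants depend only on $a$.*

Theorem 2 rests on a moment bound for a Gaussian version of the local conductance of [12]. Let $Z$ be a standard Gaussian vector and put $c_s(x)=\mathbf P(x+sZ\in Q)$.

**Lemma 1.** *Let $Q$ be convex, $B\subset Q\subset DB$. If $p>0$ and $\sigma=n^{-3/2}(4nD)^{-p}$, then $\int c_\sigma^{-p}\,d\pi\le2e^{p+1}$.*

*Proof.* The function $V_s=-\log c_s$ is convex, because a convolution of log-concave functions is log-concave [13]. Let $\mu$ and $I-\Gamma_s$ be the mean and covariance of $Z$ conditioned on $x+sZ\in Q$. Differentiation gives
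$$\nabla V_s=-\mu/s,\qquad \nabla^2V_s=\Gamma_s/s^2,\qquad s\,\partial_sV_s=\operatorname{tr}\Gamma_s-|\mu|^2 .$$
In particular $0\preceq\Gamma_s\preceq I$. For $x\in Q$, convexity makes $c_s(x)$ nonincreasing in $s$. Hence $|\mu|^2\le n$ and $|\nabla V_s|\le\sqrt n/s$ on $Q$.

Let $s\le\sigma$ and $A=(4nD)^p$. The map $x\mapsto x+sn^{-3/2}\nabla V_s(x)$ is the gradient of a strictly convex function, so it is injective. It moves points of $Q$ by at most $1/n$, so it maps $Q$ into $(1+1/n)Q$. Its Jacobian is at least $\det(I+A\Gamma_s)\ge A^{\operatorname{tr}\Gamma_s}$, since $1+At\ge A^t$ for $0\le t\le1$. Therefore
$$\int A^{\operatorname{tr}\Gamma_s}\,d\pi\le e .\tag{1}$$

Put $h=\sigma/(2\sqrt nD)$ and $s_0=\sigma/(4nD)$. For $x\in Q$ let $x'=(1-h)x$. Then $x'+hB\subset Q$, so $c_{s_0}(x')\ge\mathbf P(|Z|<2\sqrt n)\ge3/4$. The gradient bound gives $V_\sigma(x)\le V_\sigma(x')+1/2$. Thus
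$$V_\sigma(x)\le1+\int_{s_0}^{\sigma}\operatorname{tr}\Gamma_s(x')\,\frac{ds}{s}.$$
By Jensen's inequality,
$$c_\sigma(x)^{-p}\le e^p\int_{s_0}^{\sigma}A^{\operatorname{tr}\Gamma_s(x')}\,\frac{ds}{s\log(4nD)} .$$
Integrate over $x$ and use (1). The substitution $x\mapsto x'$ costs a factor $(1-h)^{-n}\le2$. $\Box$

*Proof of Theorem 2.* We combine Lemma 1 with Gaussian smoothing, in the spirit of [14], and with the standard argument for weak Poincaré inequalities [15].

Let $P$ be the transition operator. For fixed $\ell$, reversal of an accepted trajectory preserves phase volume and the number of reflections. So $\pi$ is invariant.

Take $p=\sqrt{m/\log(4nD)}$, take $\sigma$ from Lemma 1, and write $c=c_\sigma$. Let $k_x$ be the law of $x+\sigma Z$ conditioned to lie in $Q$. The density $\chi_n$ of $|Z|$ is bounded by an absolute constant, and $\chi_n(r)e^{r/n}$ decreases for $r\ge n$. Since $\sigma/\tau\le1/n$, we get $\chi_n(r)e^{r\sigma/\tau}\le C$ for all $r$. Counting only trajectories without reflections gives
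$$P(x,\cdot)\ \ge\ \frac{\sigma}{C\tau}\,c(x)\,k_x .\tag{2}$$

Let $0\le f\le1$, and let $g(x)$ and $v(x)$ be the mean and variance of $f$ under $k_x$. The vector $\sigma\nabla g$ is the conditional covariance of $f(x+\sigma Z)$ and $Z$. The conditional covariance matrix of $Z$ is at most $I$, so $|\nabla g|^2\le v/\sigma^2$.

A log-concave probability measure supported in $DB$ has Poincaré constant at most $CD^2$ [16]. Apply this to the measure proportional to $c\,d\pi$, and let $\bar g$ be the mean of $g$ under it. By symmetry of the Gaussian kernel,
$$\int(f-\bar g)^2c\,d\pi=\int\big(v+(g-\bar g)^2\big)c\,d\pi\le\frac{CD^2}{\sigma^2}\int vc\,d\pi .$$
By (2), $vc\le C\tau\sigma^{-1}\big(P(f^2)-(Pf)^2\big)$. Hence
$$\int(f-\bar g)^2c\,d\pi\le CD^2\tau\sigma^{-3}\big(\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf\big).$$

By Lemma 1, the set $\{c<e^{-1-m/p}\}$ has measure at most $b=2e^{1-m}=\varepsilon^2/(2M)$. Therefore
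$$\operatorname{Var}_\pi f\le b+K\big(\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf\big),\qquad K=Cn^{9/2}D^2\tau\,e^{4\sqrt{m\log(4nD)}} .$$
Apply this to $f,Pf,P^2f,\dots$ to get $\operatorname{Var}_\pi P^if\le b+e^{-i/K}\le2b$ for $i\ge Km$. By the Cauchy–Schwarz inequality, $|\mathbf Ef(x^i)-\int f\,d\pi|\le\sqrt{2Mb}=\varepsilon$. $\Box$

## 3. Discussion

### 3.1. Rejected trajectories

In the arXiv text of [1], a rejection is followed by a new direction with the same $\ell$. If $\ell>(R+1)\operatorname{diam}Q$, no direction is ever accepted. We have therefore used the rule of [6], which keeps the current point. The bound on BO calls in Theorem 1 does not depend on this choice. Its proof also covers redrawing $d$, or redrawing both $d$ and $\ell$.

### 3.2. Choice of $\tau$ and $R$

In our set, almost all trajectories from $x^1$ make more than $N$ reflections within a tiny length. A moderate $R$ rejects them, and a very large $R$ pays for them. For $R>N$ we bound the cost only, not the number of steps.

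The example needs a long first trajectory. We claim no lower bound for $\tau$ outside the stated range.

### 3.3. A comparison of HR and BW

On the set of Theorem 1, HR mixes from the uniform distribution on $B$ in polynomially many BO calls [3]. So the advantage of BW observed in [1] does not extend to all convex sets.

The result is asymptotic and says nothing about the dimensions tested in [1]. Our construction uses exponentially many flat mirrors, and we do not apply a preliminary linear transformation to the set. We leave open whether a similar example exists in isotropic position, or among polytopes with polynomially many facets.

## 4. Test set

The billiard flow preserves phase volume, so the rays from a ball cannot be focused as the rays from a point can. We sort them instead.

A paraboloid first turns most of the rays into a polynomially narrow beam. A tree of flat mirrors then cuts this beam into many beams, each extremely thin in $k$ directions. Each thin beam is sent along its own long trap, where the first trajectory is likely to end. The sorting records $O(k^2\log n)$ bits, and the position of a branch in $\mathbb R^n$ can store about $n\log n$ bits. This is why $k$ is of order $\sqrt n$.

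Throughout, $n$ is large and
$$k=\lfloor\sqrt n/30\rfloor,\qquad\delta=n^{-7k}.$$
Lengths are rescaled at the end.

### 4.1. Paraboloid

For a unit vector $b$, a number $f>0$ and a closed set $\Omega$ of unit vectors, put
$$W(b,f,\Omega)=\{x:\ (x,u-b)<f\text{ for all }u\in\Omega\}.$$
This open convex set contains $(f/2)B$.

**Lemma 2.** *Let $|y|\le\rho$, and let $d$ be a unit vector with $|d-b|\ge\alpha>8\rho/f$. Suppose that $\Omega$ contains all unit vectors within $5\rho/f$ of $d$. Then the ray from $y$ in direction $d$ first meets $\partial W$ at a smooth point $x$ with $|x|\le8f/\alpha^2$. The reflected direction is within $4\rho/f$ of $b$.*

*Proof.* The solid paraboloid $\{|x|-(x,b)<f\}$ lies in $W$ and contains $y$. The ray leaves it at a point $x$ with $|x|\ge f/2$. For $u=x/|x|$ we have $|u-d|\le2|y|/|x|\le4\rho/f$. So $u$ is interior to $\Omega$, and $W$ coincides with the paraboloid near $x$. Moreover $|x|=2f/|u-b|^2\le8f/\alpha^2$. The normal at $x$ is parallel to $u-b$, so the reflection takes $u$ to $b$. $\Box$

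### 4.2. Trap

The trap is a small paraboloid that sends rays almost tangentially into a circular wall, a whispering gallery.

**Lemma 3.** *For every unit vector $g\in\mathbb R^k$ there is an open convex semialgebraic set $K\subset\mathbb R^k$ with the following properties.*

*(a) $K$ contains $\{|y|\le\delta\}$, and $\operatorname{dist}(0,\partial K)\le n^{-5k}$.*

*(b) If $w\neq0$ and $w/|w|$ is within $1/(32n)$ of $g$, then $K$ contains the ball of radius $|w|/(32n)$ about $w$.*

*(c) Let $|y|\le\delta$. Outside a set of directions of probability at most $n^{1-k}$, the billiard trajectory from $y$ makes more than $n^k$ reflections within length $n^{-2k}$.*

*Proof.* Put $\alpha=1/n$, $r=n^{-2k}$, $h=n^{-5k}$ and $f=h\alpha^2/20$. Choose orthonormal $b,b'$ with $g=b\cos(\alpha/8)+b'\sin(\alpha/8)$. Let $\nu(\varphi)=b'\cos\varphi-b\sin\varphi$ and $c=(r-h)b'$. Define $K=W\cap G$, where
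$$W=W\big(b,f,\{u:|u-b|\ge\alpha/2\}\big),\qquad G=\{x:(c-x,\nu(\varphi))<r\text{ for }0\le\varphi\le\alpha/32\}.$$
The set $G$ contains the cylinder over the open disk with center $c$ and radius $r$ in the plane of $b,b'$. It coincides with this cylinder near the points lying over $c-r\nu(\varphi)$, $0<\varphi<\alpha/32$. The cylinder contains $hB$, while $-hb'\notin G$. Since $\delta<f/2$, (a) follows.

The inner unit normals $(b-u)/|b-u|$ of $W$ have scalar product $|b-u|/2\ge\alpha/4$ with $b$, and hence at least $\alpha/8$ with $g$. Also $(\nu(\varphi),g)=\sin(\alpha/8-\varphi)\ge\alpha/16$. So $K$ contains the cone over the ball of radius $\alpha/16$ about $g$. This gives (b).

For (c), exclude the cap $|d-b|<\alpha$, which has probability at most $\alpha^{k-1}$. By Lemma 2, any other ray is first reflected at a point of norm at most $0.4h$, which is inside the cylinder. Its new direction is within $4\delta/f=80n^{2-2k}$ of $b$.

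Project the reflected ray to the plane of $b,b'$, and put $\chi_0=\sqrt{h/r}=n^{-3k/2}$. The projected direction is proportional to $b\cos\psi+b'\sin\psi$ with $|\psi|\le\chi_0/10$. The distance from $c$ to the projected line lies between $r-1.5h$ and $r-0.6h$. So it equals $r\cos\chi$ with $\chi_0\le\chi\le2\chi_0$.

In the disk, the successive reflections occur at $\varphi=\psi+\chi,\ \psi+3\chi,\dots$ The first $n^k+1$ of these angles are positive and $O(n^{-k/2})$, so they lie in $(0,\alpha/32)$. Meanwhile the direction stays within $O(n^{-k/2})<\alpha/4$ of $b$. The trajectory therefore moves away from every wall of $W$, and these are its true reflections in $K$. The length used is $O(h+rn^{-k/2})<r$. $\Box$

### 4.3. Locating a line from signs

The mirrors will compare a ray with a current estimate and record only signs. The next lemma is a simple zooming scheme of the kind used in quantized control [17]. Put $\Delta=2\sqrt2$.

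**Lemma 4.** *For $\eta>0$ there are affine functions $\lambda_w:\mathbb R\to\mathbb R$, indexed by finite sequences $w$ of signs, with $\lambda_\emptyset=0$, $|\lambda_w'|\le8\eta$ and $|\lambda_w(0)|\le C\eta$, that have the following property. Let $y$ be affine with $|y(0)|\le20\eta$ and $|y'|\le\eta$. Let $w=(a_0,\dots,a_{22i-1})$, and suppose that for each $j<22i$,*
$$a_j\,(y-\lambda_{a_0\dots a_{j-1}})(t_j)\ge0\quad\text{for some }t_j\text{ with }|t_j-j\Delta|\le1 .$$
*Then $r=y-\lambda_w$ satisfies $|r(22i\Delta)|\le20\eta2^{-i}$ and $|r'|\le\eta2^{-i}$.*

*Proof.* Read the signs in rounds of 22. In round $i$, put $\eta_i=\eta2^{-i}$, $h_0=20\eta_i$ and $h_{l+1}=h_l/2+4\eta_i$. On reading the $l$-th sign $a$ of the round, $0\le l\le21$, add $ah_l/2$ to the estimate.

Let $r$ be the current residual. Suppose that $|r'|\le\eta_i$ and $|r(j\Delta)|\le h_l$ just before the sign $a=a_j$ is read. Then $-\eta_i\le a\,r(j\Delta)\le h_l$. After the update, $|r(j\Delta)|\le h_l/2+\eta_i$, and so $|r((j+1)\Delta)|\le h_{l+1}$.

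At the end $t^*=22(i+1)\Delta$ of the round we thus have $|r(t^*)|\le h_{22}\le10\eta_i$. Let $S$ be the sum of the 22 updates. Comparing the residuals at the two ends of the round gives $|22\Delta r'-S|\le30\eta_i$. Now add $(t-t^*)S/(22\Delta)$ to the estimate. This keeps $r(t^*)$ and makes $|r'|\le\eta_i/2$, which completes the induction.

For any signs, $|S|\le220\eta_i$, so the slope changes by at most $4\eta_i$ in round $i$. Summing over the rounds gives the bounds on $\lambda_w$. $\Box$

### 4.4. Tree

Fix
$$T=22\lceil7k\log_2n\rceil,\quad L=n^{4/3},\quad\beta=n^{-8},\quad\theta=n^{-10},\quad\omega=n^{-28},\quad\eta=n^{-30},\quad\rho=n^{-62}.$$
In $\mathbb R^n$ choose mutually orthogonal subspaces: the line of a unit vector $e_0$, a copy $Y$ of $\mathbb R^k$, and two copies $Z_1,Z_2$ of $\mathbb R^{\lfloor0.4n\rfloor+1}$. Let $\Pi$ be the orthogonal projection onto $Y$, and let $e_1$ be the first basis vector of $Y$.

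A *word* $v$ is a sequence of $|v|\le T$ letters from $\{\pm1\}^k\subset Y$. There are at most $2^{kT+1}\le n^{0.18n}$ words. The vectors
$$\big(\xi,\sqrt{1-|\xi|^2}\big),\qquad\xi\in n^{-1}\{0,1,\dots,\lfloor\sqrt n\rfloor\}^{\lfloor0.4n\rfloor},$$
have unit length, nonnegative coordinates and mutual distances at least $1/n$. There are at least $n^{0.19n}$ of them, so we can assign a different one to each word. Let $p_v\in Z_1$ and $q_v\in Z_2$ be the two copies of the vector assigned to $v$.

The *nodes* are all the points $p_v$ and the points $q_v$ with $|v|<T$. Join $p_v$ to $q_v$, and join $q_v$ to $p_{va}$ for each letter $a$. The root is $p_\emptyset$, and the leaves are the $p_v$ with $|v|=T$. Every edge has length $\sqrt2$.

For an edge $zz^*$, call $w=(z^*-z)/\sqrt2$ an *edge vector* at $z$. Scalar products of nodes are nonnegative, so every node $z'\ne z$ satisfies
$$(w,z'-z)=\frac{(z^*,z')+1-(z,z')}{\sqrt2}\ge\frac{|z-z'|^2}{2\sqrt2}\ge\frac1{3n^2}.\tag{3}$$

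A *route* starts at $o=p_\emptyset-ne_0$, goes to the root, follows edges to a leaf, and then runs for length $L$ in direction $e_1$. Its *ideal normal* at a node is the outgoing unit direction minus the incoming one.

An ideal normal has the form $\nu=w+w'$. Here $w$ is an edge vector, and $w'$ is another edge vector, or $-e_0$ at the root, or $e_1$ at a leaf. In all cases $(w,w')\ge0$, so $\sqrt2\le|\nu|\le2$. By (3), an ideal normal at $z$ satisfies
$$(\nu,\ z'+te_1-t'e_0-z)\ge\frac1{3n^2}\qquad\text{for all nodes }z'\ne z\text{ and all }t,t'\ge0 .\tag{4}$$

### 4.5. Flat mirrors

Apply Lemma 4 in each coordinate of $Y$. This gives an affine map $\Lambda_v:\mathbb R\to Y$ for every word $v$, with
$$|\Lambda_v'|\le\omega,\qquad|\Lambda_v(t)|\le\omega\quad\text{for }|t|\le2L .$$

We define mirrors and isometries $U_v$ by induction, starting from $U_\emptyset=\mathrm{id}$. The map $U_v$ will be the product of the reflections along the branch to $p_v$, so $U_v^{-1}$ unfolds a trajectory into a straight line. A reflection and its linear part are denoted by the same letter.

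The *axis* of $v$ is the line
$$t\mapsto U_v\big(p_\emptyset+te_0+\Lambda_v(t)\big).$$
Let $s_v$ be its unit direction, and let $P_v$ be its point at $t=|v|\Delta$. Define
$$A_v(x)=\Pi\xi-\Lambda_v\big((\xi,e_0)\big),\qquad\xi=U_v^{-1}x .$$
This affine map measures the deviation from the axis in $k$ directions. It vanishes on the axis. So $A_v(x)=F_v(x-P_v)$ for a linear map $F_v:\mathbb R^n\to Y$ with $F_vs_v=0$.

Let $|v|<T$. Project $q_v-p_v$ and $p_{va}-q_v$ orthogonally onto $\ker F_v$ and normalize. Call the results $s'$ and $u_a$. Put
$$\nu_0=s'-s_v,\qquad\nu_a=\nu_0-\theta F_v^{\mathsf T}a .$$

The *splitting mirrors* at $p_v$ are the half-spaces $(\nu_a,x-P_v)>0$, one for each letter $a$. Their intersection is
$$(\nu_0,x-P_v)>\theta\|A_v(x)\|_1 .\tag{5}$$
Let $S_a$ be the reflection in the mirror with letter $a$. Put $s_a=S_as_v$ and $X_a=P_v+\sqrt2s_a$.

The *steering mirrors* at $q_v$ are the half-spaces $(u_a-s_a,x-X_a)>0$. Let $S_a'$ be the corresponding reflections, and set $U_{va}=S_a'S_aU_v$.

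At a leaf $p_v$ we place one *turning mirror*, $(e_1-s_v,x-P_v)>0$, with reflection $S_v$.

**Lemma 5.** *The construction is well defined, and $\|F_v-\Pi\|\le n^{-9}$ for all $v$. For each mirror, the base point ($P_v$ or $X_a$) is within $\beta$ of its node, and the stated normal vector is within $\beta$ of the corresponding ideal normal. For different letters $a,a'$ at the same node $q_v$,*
$$(u_a-s_a,\ X_{a'}-X_a)\ge\theta^2 .\tag{6}$$

*Proof.* Put $\gamma=n^{-9}$. At the root, $F_\emptyset=\Pi$, $P_\emptyset=p_\emptyset$ and $s_\emptyset=e_0$. Suppose that $\|F_v-\Pi\|\le\gamma$ and that $s_v$ is within $\beta$ of the incoming route direction.

Since $\Pi$ vanishes on edge vectors, $s'$ and $u_a$ are within $O(\gamma)$ of the corresponding route directions. In particular $|\nu_0|^2\ge2-o(1)$. The vectors $s_v$, $\nu_0$ and $u_a$ lie in $\ker F_v$, and $(s_v,\nu_0)=-|\nu_0|^2/2$. Hence
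$$s_a=s_v+\mu_a\nu_a,\qquad\mu_a=\frac{|\nu_0|^2}{|\nu_0|^2+\theta^2|F_v^{\mathsf T}a|^2}.\tag{7}$$
It follows that $s_a=s'+O(\theta\sqrt k)$ and $|u_a-s_a|\ge1$.

The map $S_a'S_a$ takes the axis of $v$ to the line through $X_a$ with direction $u_a$. Replacing $\Lambda_v$ by $\Lambda_{va}$ makes a change of size $O(\omega)$, so
$$P_{va}=X_a+\sqrt2u_a+O(\omega),\qquad s_{va}=u_a+O(\omega),\qquad F_{va}=F_vS_aS_a'+O(\omega).$$
Since $|F_v\nu_a|=O(\theta\sqrt k)$, we have $\|F_vS_a-F_v\|=O(\theta\sqrt k)$. Also
$$F_vS_a(u_a-s_a)=(F_vS_a-F_v)u_a=O(\theta\sqrt k),$$
so multiplication by $S_a'$ changes $F_vS_a$ by $O(\theta\sqrt k)$.

Thus each level adds $O(\theta\sqrt k)$ to the error in $F_v$ and $O(\gamma)$ to the error in position. The errors in the directions are $O(\gamma)$ at every level and do not accumulate. Since $T\theta\sqrt k=o(\gamma)$ and $T\gamma=o(\beta)$, the induction goes through.

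It remains to prove (6). We have $|F_v^{\mathsf T}a|^2=k(1+O(\gamma))$ for every letter, so $\mu_{a'}-\mu_a=O(\theta^2k\gamma)$. By (7),
$$(u_a-s_a,\ s_{a'}-s_a)=\tfrac12|s_{a'}-s_a|^2+(\mu_{a'}-\mu_a)(u_a,\nu_0).$$
The last term is $o(\theta^2)$. The letters differ in some coordinate, so
$$|s_{a'}-s_a|\ge\theta\,|F_v^{\mathsf T}(\mu_{a'}a'-\mu_aa)|\ge(2-o(1))\theta .$$
This gives (6). $\Box$

### 4.6. The set $Q$

For a leaf $p_v$, put $J_v=(F_vF_v^{\mathsf T})^{-1/2}F_vS_v$. This map from $\mathbb R^n$ to $Y$ has orthonormal rows. Take $K\subset Y$ from Lemma 3 with $g=-e_1$. The *trap* at $p_v$ is the right cylinder
$$\{x:\ J_v(x-P_v)\in K\}.$$

Let $Q$ be the intersection of the following open convex sets, which we call *constraints*:

- all mirrors and all traps;
- the *collimator* $o+W(e_0,\eta,\Omega_0)$, where $\Omega_0=\{u:|(u,e_0)|\le1/2,\ |(u,e_1)|\le2n^{-0.4}\}$;
- the *outer cylinder* $\{x:-1<(x,e_1)<L+1,\ |x-(x,e_1)e_1|<2n\}$.

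The set $Q$ is semialgebraic, so its boundary is piecewise smooth.

Call a point *attached* to a node if it lies within $2\beta$ of that node. We also attach to the root all points within $2\beta$ of $o$, and to a leaf $z$ all points within $2\beta$ of the segment $[z,z+Le_1]$.

**Lemma 6.** *Let $x$ be attached to a node $z'$. The ball of radius $n^{-4}$ about $x$ lies in the outer cylinder and in every mirror and trap placed at a node $z\ne z'$. It also lies in the collimator, unless $|x-o|\le2\beta$.*

*Proof.* Write $x=z'+te_1-t'e_0+O(\beta)$ with $0\le t\le L$ and $t'\in\{0,n\}$. The claim for the outer cylinder is immediate.

By (4) and Lemma 5, the affine function defining a mirror at $z$ is at least $1/(3n^2)-O(\beta L)$ at $x$. This suffices, since $\beta L=n^{-20/3}$.

Now let $z=p_v$ be a leaf with edge vector $w$. Up to $O(\beta)$, the linear map $S_v$ is the reflection that exchanges $e_1$ and $-w$. So
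$$J_vy=\Pi y-(y,e_1)e_1-(y,w)e_1+O(\beta|y|)$$
for every vector $y$. Hence $J_v(x-P_v)=(w,z'-z)\,g+O(\beta L)$. By (3) and Lemma 3(b), the trap contains the ball of radius $1/(100n^3)$ about $x$.

Finally, let $t'=0$ and $|x'-x|\le1$. For $u\in\Omega_0$,
$$(x'-o,u-e_0)\le-n/2+2Ln^{-0.4}+O(1)<0 .$$
So $x'$ lies in the collimator. $\Box$

At points within $2\beta$ of $o$, the functions defining the mirrors at the root equal $n+o(1)$, so they are positive. Together with Lemma 6 and $\rho<\eta/2$, this gives
$$o+\rho B\subset Q\subset o+2LB .\tag{8}$$

### 4.7. The first trajectory

Call a direction $d$ *good* if $|(d,e_0)|\le1/4$ and $|(d,e_1)|\le n^{-0.4}$. By Chebyshev's inequality, a uniform direction is good with probability $1-o(1)$.

**Lemma 7.** *For almost every $x^0\in o+\rho B$ and almost every good $d$, the billiard trajectory in $Q$ makes $2T+2$ reflections within length $2n$, the last one at the turning mirror of a leaf $p_v$. It then runs straight for length at least $L$. The points $x$ of this final segment of length $L$ are attached to $p_v$ and satisfy $|J_v(x-P_v)|\le\delta$.*

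*Proof.* We first define a polygonal path, and then check that no other constraint obstructs it.

*The path.* Reflect the ray in the collimator. By Lemma 2 with $\alpha=1$, this happens within $8\eta$ of $o$, and the new direction is within $4n^{-32}$ of $e_0$. The reflected line is therefore
$$\xi(t)=p_\emptyset+te_0+\zeta(t),$$
where $\zeta$ is affine, $\zeta\perp e_0$, $|\zeta'|\le5n^{-32}$, and $|\zeta(t)|\le9\eta$ for $|t|\le2L$.

Suppose that the path is on the line $U_v\xi(t)$, with $|v|=j<T$. This line is within $O(\omega)$ of the axis of $v$, both in position for $|t|\le2L$ and in direction. Along it, the left side of (5) minus the right side is $O(\omega)$ at $t=j\Delta$ and decreases at rate at least $1/2$. So it vanishes at a single time $t_j=j\Delta+O(\omega)$. At that point,
$$A_v(U_v\xi(t_j))=\Pi\zeta(t_j)-\Lambda_v(t_j).\tag{9}$$

Assume that no coordinate of (9) is zero, and let $a$ be its vector of signs. The point lies on the splitting mirror $a$ and strictly inside the other splitting mirrors at $p_v$. Reflect the path there. It meets the steering mirror $a$ within $O(\omega)$ of $X_a$. Reflect it again. The path is now on the line $U_{va}\xi(t)$.

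At a leaf, the path meets the turning mirror within $O(\omega)$ of $P_v$. Reflect it and continue for length $L$. This final segment is within $O(\omega)$ of $[P_v,P_v+Le_1]$. The length before it is $n+T\Delta+o(1)<2n$.

*The exceptional rays.* A coordinate of (9) vanishes only if the line $\xi$ meets one of finitely many affine subspaces of codimension two. Such lines form a null set, and reflection in a paraboloid preserves the invariant measure on lines. By Fubini's theorem, for almost every $x^0$ the exceptional directions have measure zero.

*The final segment is thin.* By (9), Lemma 4 applies to each coordinate of $\Pi\zeta$. For $x=S_vU_v\xi(t)$ on the final segment,
$$|J_v(x-P_v)|\le2|\Pi\zeta(t)-\Lambda_v(t)|\le2\sqrt k\,\eta\,2^{-T/22}(L+21)\le\delta .$$
In particular, this segment lies inside the trap at $p_v$, by Lemma 3(a).

*Nothing obstructs the path.* Every vertex of the path is attached to a node. Lemma 6 handles the constraints at all other nodes and the outer cylinder. It also handles the collimator, except at the first two vertices, where Lemma 2 applies. The constraints at the vertex's own node are handled as follows.

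- The two vertices near $o$ lie inside the mirrors at the root, as noted before (8).
- A splitting vertex lies inside the other splitting mirrors, by the choice of $a$.
- A steering vertex lies inside the other steering mirrors, by (6) and $\omega=o(\theta^2)$.
- The final segment lies inside its trap and moves away from its turning mirror.

Thus each reflection point lies on the boundary of exactly one constraint and inside all the others, and both endpoints lie in $Q$. By convexity the open segments lie in $Q$. So the path is the billiard trajectory. $\Box$

### 4.8. Proof of Theorem 1

By Lemma 7 and the choice of the outer cylinder, $\operatorname{diam}Q=(1+o(1))L$. For $\tau$ in the stated range, $n/\tau=O(n^{-1/12})$ and $L/\tau\ge1-o(1)$. Hence
$$\mathbf P(3n\le\ell\le L)=e^{-3n/\tau}-e^{-L/\tau}\ge1-1/e-o(1).$$
Also $2T+2\le n\le R$. So with probability at least $1-1/e-o(1)$, the first trajectory is accepted and ends on a final segment, at distance at least $n$ from the start of that segment.

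Condition on such a point $x^1$, and let $p_v$ be its leaf. The turning mirror of this leaf is at distance more than $1$ from $x^1$. By Lemma 6, $Q$ therefore coincides with the trap at $p_v$ within distance $n^{-4}$ of $x^1$. Moreover $|J_v(x^1-P_v)|\le\delta$, and $\operatorname{dist}(x^1,\partial Q)\le2n^{-5k}$.

Draw a new pair $(\ell,d)$. The map $x\mapsto J_v(x-P_v)$ takes a billiard trajectory in the trap to a billiard trajectory in $K$, traveled at constant speed $|J_vd|$. The direction of $J_vd$ is uniform. Its density in $\mathbb R^k$ is at most
$$\frac{\Gamma(n/2)}{\pi^{k/2}\,\Gamma((n-k)/2)}\le\Big(\frac n{2\pi}\Big)^{k/2},$$
so $\mathbf P(|J_vd|<n^{-2})\le n^{-k}$. Also $\mathbf P(\ell\le n^{2-2k})\le n^{-k}$.

Call the pair *stuck* if the trajectory from $x^1$ makes more than $n^k$ reflections before reaching length $\ell$. Since $n^{2-2k}<n^{-4}$, Lemma 3(c) shows that a pair is stuck with probability at least $1-3n^{1-k}$. We have $Nn^{1-k}\to0$. So with probability $1-o(1)$, the next $\lceil N\rceil$ pairs are all stuck.

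If $R\le n^k$, all of them are rejected, and each costs at least one BO call. If $R>n^k$, the first of them is unfinished after $n^k>N$ calls. The total probability of these events is at least $1-1/e-o(1)>3/5$.

Finally, move $o$ to the origin and scale by $1/\rho$. By (8), $B\subset Q\subset n^{64}B$. The distance from $x^1$ to $\partial Q$ becomes at most $2n^{62-5k}<1/N$. Points this close to the boundary lie outside $(1-1/N)Q$, so they have uniform measure at most $n/N<1/10$. This gives the total variation bound. All estimates are uniform over almost every $x^0$, so they can be averaged against any density on $B$. $\Box$

### 4.9. Product with an interval

For larger $R$, the starting ball can be made a largest inscribed ball. Take $Q$ from Theorem 1 and put $Q'=Q\times(-1,1)\subset\mathbb R^{n+1}$. The unit ball is a largest ball in $Q'$. Start uniformly in it, with $\tau=\operatorname{diam}Q'$ and $R\ge n^{65}$.

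The billiard in $Q'$ splits into billiards in the two factors. In the first factor, the starting point has a density on $B$, the direction is uniform, and the speed is $1-o(1)$ with probability $1-o(1)$. The interval adds at most $n^{64}$ reflections to the first trajectories considered above, and simultaneous reflections in both factors have probability zero. So $x^1$ again lands in a trap with probability at least $1-1/e-o(1)$.

The estimate of $|J_vd|$ remains valid in dimension $n+1$, and the extra walls can only add reflections or cause a rejection. Hence the conclusions of Theorem 1 hold for this start in $Q'$.

## 5. Applications

The proof of Theorem 2 uses only the invariance of $\pi$ and inequality (2). Its bound therefore holds for any chain with these two properties. One example is the Metropolis walk with Gaussian proposals, when the step size is the number $\sigma$ chosen in that proof. This step size depends on $M$.

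## References

[1] E. Gryazina, B. Polyak, Random sampling: Billiard Walk algorithm, European Journal of Operational Research 238 (2014) 497–504; arXiv:1211.3932.

[2] R. Smith, Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions, Operations Research 32 (1984) 1296–1308.

[3] L. Lovász, S. Vempala, Hit-and-run from a corner, SIAM Journal on Computing 35 (2006) 985–1005.

[4] Y. Kook, S. Vempala, Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run, arXiv:2608.16878.

[5] H. Narayanan, A. Rajaraman, P. Srivastava, Sampling from convex sets with a cold start using multiscale decompositions, Probability Theory and Related Fields 191 (2025) 1169–1232.

[6] A. Chalkis, V. Fisikopoulos, volesti: Volume approximation and sampling for convex polytopes in R, arXiv:2007.01578.

[7] A. Eberle, F. Lörler, Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary, arXiv:2412.16710.

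[8] Y. P. Liu, R. Peng, A. Stepin, C. Tang, Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

[9] D. Burago, S. Ivanov, Examples of exponentially many collisions in a hard ball system, arXiv:1809.02800.

[10] C. O'Malley, On the trapping of ray families by mirrors, arXiv:2609.03257.

[11] N. Kroupa, G. Csányi, W. Handley, Resonances in reflective Hamiltonian Monte Carlo, arXiv:2504.12374.

[12] R. Kannan, L. Lovász, M. Simonovits, Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, Random Structures & Algorithms 11 (1997) 1–50.

[13] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged) 34 (1973) 335–343.

[14] Y. Kook, S. Vempala, M. Zhang, In-and-Out: algorithmic diffusion for sampling convex bodies, Random Structures & Algorithms 68 (2026) e70061.

[15] M. Röckner, F.-Y. Wang, Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups, Journal of Functional Analysis 185 (2001) 564–603.

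[16] S. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, Annals of Probability 27 (1999) 1903–1921.

[17] R. Brockett, D. Liberzon, Quantized feedback stabilization of linear systems, IEEE Transactions on Automatic Control 45 (2000) 1279–1289.
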